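\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Exponential stabilization of smooth nonlinear systems by an $\alpha$-stable process: the exact parameter range for Lipschitz feedback and the role of quasianalyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We determine which strictly stable noises, with index $\alpha\in(0,2)$ and skewness $\beta$ (symmetric if $\alpha=1$), can stabilize a multi-dimensional nonlinear system. Let the drift be smooth and globally Lipschitz, with an equilibrium whose linearization is not Hurwitz. Then a Lipschitz noise coefficient giving almost sure exponential stability exists if and only if $\alpha>1$, or $\alpha<1$ and $|\beta|\tan^2(\pi\alpha/2)>1$. For the remaining noises, which include all symmetric ones with $\alpha\le1$, we also treat arbitrary locally bounded predictable coefficients. No such coefficient stabilizes an unstable hyperbolic equilibrium of an analytic system, even in probability, but some $C^\infty$ saddles can be stabilized in probability at an exponential rate. Among Denjoy--Carleman classes, the dividing line is exactly quasianalyticity.

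\section{Introduction}

Noise can make an unstable equilibrium stable. For Brownian motion this is classical (see, e.g., Has'minskii \cite{Has}, Arnold et al. \cite{ACW}, Appleby et al. \cite{AMR}). In particular, Mao \cite{Mao94} proved that every system whose drift satisfies $|f(y)|\le L|y|$ becomes almost surely exponentially stable under a suitable linear It\^o noise. He later showed that discrete-time observations of the state suffice \cite{Mao16}.

Applebaum and Siakalli \cite{AS09,AS10} developed stability and stabilization criteria for L\'evy noise. The basic heavy-tailed examples are the $\alpha$-stable processes, whose variance is infinite. Zhang, Liu and Shen \cite{ZLS} recently gave a sufficient condition for almost sure exponential stability of $dy=f(y)dt+g(y)dZ$, where $f,g$ are Lipschitz and $Z$ is symmetric $\alpha$-stable with $1<\alpha<2$. Zhang \cite{Zhang} treated scalar linear systems with skewed noise and discrete-time feedback in the same range of $\alpha$.

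The stabilizing term in \cite{ZLS} is proportional to $-\Gamma(\alpha)\cos(\pi\alpha/2)$, which vanishes at $\alpha=1$. This raises the question of whether only the criterion fails there, or whether stabilization itself becomes impossible. For linear drift and symmetric noise one expects an obstruction from two classical facts. Stable integrals are time-changed stable processes (Rosi\'nski and Woyczy\'nski \cite{RW}), and these do not hit points when $\alpha\le1$ (see Sato \cite{Sato}). For nonlinear drift there is a real difficulty. The noise may excite the stable coordinates, which then act on the unstable ones through the nonlinear terms. We show that this mechanism can indeed stabilize a saddle, so the question cannot be settled by linearization alone.

Call the noise \emph{subcritical} if it is the symmetric Cauchy process, or if $\alpha<1$ and $|\beta|\tan^2(\pi\alpha/2)\le1$. For globally Lipschitz drifts we prove the following.
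\begin{enumerate}
\item A noise that is not subcritical stabilizes every system by linear feedback. Suppose instead that the noise is subcritical, the drift is $C^\infty$, and the linearization is not Hurwitz. Then under any Lipschitz feedback, exponential convergence has probability zero from almost every initial value (Theorem \ref{th3}).
\item Suppose that the noise is subcritical, the drift is analytic or quasianalytic, and the equilibrium is hyperbolic and unstable. Then the mean exit time from a fixed small ball is at most logarithmic in the distance to the stable manifold. The bound is uniform over \emph{all} locally bounded predictable noise coefficients (Theorem \ref{th4}).
\item Every Denjoy--Carleman class that is not quasianalytic contains a planar saddle which subcritical noise stabilizes exponentially in probability, by an event-triggered feedback (Theorem \ref{th5}).
\end{enumerate}

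The stabilizing half of the first statement uses the known mechanism of \cite{Mao94,AS10,ZLS}, and the quantity $\beta\tan^2(\pi\alpha/2)$ appears in \cite{Zhang} for $\alpha>1$. To our knowledge, the two nonlinear impossibility theorems and the example are new. The first impossibility proof follows the volume of a small simplex of solutions, and combines this with a truncated Carleman linearization \cite{Car}. The second uses the distance to the stable manifold, as in Pemantle \cite{Pem}, but needs no excitation of the unstable directions. Its Lyapunov function is superharmonic for the noise along every line, a property related to the fractional convexity of Del Pezzo et al. \cite{DQR}.

The paper is organized as follows. Section 2 gives the setting and a logarithmic inequality for polynomials. Section 3 treats Lipschitz feedback, and Section 4 treats arbitrary feedback. Section 5 contains the example and the resulting characterization of quasianalyticity.

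\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the trace norm of a matrix, and $s_{\min}$ for the smallest singular value. A matrix is Hurwitz if all its eigenvalues have negative real part. It is hyperbolic if no eigenvalue has zero real part. Constants $C$ may change from line to line. The filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfies the usual conditions.

Let $\alpha\in(0,2)$, $c_\pm\ge0$ and $c_++c_->0$, with $c_+=c_-$ if $\alpha=1$. Set
\[
\nu(dz)=\frac{c_+\one_{z>0}+c_-\one_{z<0}}{|z|^{1+\alpha}}\,dz,\qquad \beta=\frac{c_+-c_-}{c_++c_-}.
\]
For a function $u(z)$ that is $C^2$ near $0$ and $\nu$-integrable away from $0$, put
\[
\A[u]=\int_\R\bigl(u(z)-u(0)-zu'(0)\chi(z)\bigr)\nu(dz),
\]
where $\chi=0$, $\one_{[-1,1]}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The functional $\A$ always acts in the variable $z$. It satisfies $\A[u(cz)]=c^\alpha\A[u]$ for $c\ge0$.

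\begin{definition}
The stable process $Z$ with parameters $(\alpha,\beta)$ is the L\'evy process with generator $u\mapsto\A[u(\cdot+z)]$. It is strictly $\alpha$-stable. We call it subcritical if
\begin{equation}\label{sub}
\alpha=1,\qquad\text{or}\qquad \alpha<1\ \text{ and }\ |\beta|\tan^2\frac{\pi\alpha}{2}\le1 .
\end{equation}
\end{definition}

A symmetric process is subcritical exactly when $\alpha\le1$, and a one-sided process exactly when $\alpha\le1/2$.

Let $Z_1,\dots,Z_m$ be independent copies of $Z$ forming an $\{\mathcal F_t\}$-L\'evy process. Consider the system
\begin{equation}\label{model}
dy(t)=f(y(t))\,dt+\sum_{k=1}^mG_k(t)\,dZ_k(t),\qquad y(0)=y_0\in\R^n .
\end{equation}
An \emph{admissible feedback} is any locally bounded predictable process $G=(G_1,\dots,G_m)$. This covers nonlinear, delayed and sampled feedback. The first assumption below is in force throughout. The second is used only in Section 3.

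\begin{assumption}\label{assf}
The map $f:\R^n\to\R^n$ is globally Lipschitz with constant $L_f$, and $f(0)=0$.
\end{assumption}

\begin{assumption}\label{assg}
$G_k(t)=g_k(y(t-))$, where each $g_k$ is globally Lipschitz with constant $L_g$, and $g_k(0)=0$.
\end{assumption}

For a function $V$ on $\R^n$, write
\[
\LL V=\nabla V(y)\cdot f(y)+\sum_{k=1}^m\A[V(y+zG_k(t))],\qquad y=y(t-).
\]
If $V$ is $C^2$ with at most logarithmic growth, It\^o's formula shows that $V(y(t))-\int_0^t\LL V\,ds$ is a local martingale. We also put
\[
\lambda(y)=\limsup_{t\to\infty}\frac1t\log|y(t)|,\qquad \tau_\rho=\inf\{t\ge0:|y(t)|\ge\rho\}.
\]

\begin{definition}
System \eqref{model} is almost surely exponentially stable if $\lambda(y)<0$ a.s.\ for every $y_0$. The origin is stabilizable in probability if an admissible feedback can be assigned to each $y_0$ so that, for every $\rho>0$, $\PP(\tau_\rho=\infty)\to1$ as $y_0\to0$. It is exponentially stabilizable in probability if the same holds for $\PP(\tau_\rho=\infty,\ \lambda(y)<0)$.
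\end{definition}

The next lemma explains condition \eqref{sub}. For $\alpha=1$ it is a classical fact about logarithmic integrals (see Koosis \cite{Koo}).

\begin{lemma}\label{leJ}
For $w\in\C$ let $J(w)=\A[\log|1+wz|]$. Then $|J(w)|\le C|w|^\alpha$. If $Z$ is not subcritical, then $\min\{J(1),J(-1)\}<0$. If $Z$ is subcritical, then $J\ge0$ on $\C$, and
\begin{equation}\label{poly}
\A[\log|p(z)|]\ge0\quad\text{for every complex polynomial $p$ with }p(0)\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha\ne1$. Integration by parts and the beta integral give
\[
\int_0^\infty\bigl(\log(1+wz)-wz\chi(z)\bigr)\frac{dz}{z^{1+\alpha}}=\frac{\pi w^\alpha}{\alpha\sin\pi\alpha},\qquad w>0.
\]
This identity continues analytically to $w\notin(-\infty,0]$, and its real part extends continuously to the negative axis. Since $J(\bar w)=J(w)$, we may write $w=|w|e^{i\theta}$ with $0\le\theta\le\pi$. Then
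\[
J(w)=\frac{\pi|w|^\alpha}{\alpha\sin\pi\alpha}\,k(\theta),\qquad k(\theta)=c_+\cos\alpha\theta+c_-\cos\alpha(\pi-\theta).
\]
If $\alpha>1$, then $\sin\pi\alpha<0$ and $k(0)+k(\pi)>0$, so $J(1)+J(-1)<0$. If $\alpha<1$, the identity
\[
k(\theta)\sin\pi\alpha=k(0)\sin\alpha(\pi-\theta)+k(\pi)\sin\alpha\theta
\]
shows that $k\ge0$ on $[0,\pi]$ if and only if $k(0),k(\pi)\ge0$. The latter condition reads $1+\cos\pi\alpha\ge|\beta|(1-\cos\pi\alpha)$, which is \eqref{sub}.

If $\alpha=1$, the substitution $v=z^2$ and the first identity with index $1/2$ give
\[
J(w)=c_+\int_0^\infty\log|1-w^2z^2|\,\frac{dz}{z^2}=\pi c_+|\mathrm{Im}\,w|.
\]
Finally, \eqref{poly} follows by factoring $p$.
\end{proof}

\begin{definition}
Let $M=(M_k)_{k\ge0}$ be logarithmically convex, with $M_0=M_1=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The Denjoy--Carleman class $C^M$ consists of the smooth maps $F$ which, on each compact set, satisfy $\|D^kF\|\le A^{k+1}k!\,M_k$ for some $A$ and all $k$. The class is quasianalytic if each member with zero Taylor series at a point vanishes near that point.
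\end{definition}

These classes are closed under products, composition and differentiation. By the Denjoy--Carleman theorem, $C^M$ is quasianalytic if and only if $\sum_{k\ge1} M_{k-1}/(kM_k)=\infty$. The choice $M_k\equiv1$ gives the real-analytic maps. See \cite{BM} for these facts. The following two results are needed only for quasianalytic drifts that are not analytic.

\begin{lemma}[Bierstone and Milman {\cite[Theorem 5.9]{BM}}]\label{leBM}
Let $C^M$ be quasianalytic, and let $a_0,\dots,a_N$ be $C^M$ germs at a point, not all zero. There is a proper $C^M$ map $\pi$ from a $C^M$ manifold onto a neighbourhood of that point with the following property. Near each point of the manifold, in suitable $C^M$ coordinates $w$, the ideal $(a_0\circ\pi,\dots,a_N\circ\pi)$ is generated by a monomial $w^\kappa$.
\end{lemma}

\begin{lemma}[Malgrange; see {\cite[Theorem 7.5.5]{Hor}}]\label{leMal}
Let $F(w,z)$ be real and smooth near the origin, with $z\in\R$. Suppose that $F(0,\cdot)$ has a nonzero Taylor series at $0$. Then, near the origin, $F$ is the product of a nonvanishing real smooth function and a monic polynomial in $z$ whose coefficients are smooth in $w$.
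\end{lemma}

\section{Almost sure exponential stabilization of system (\ref{model}) by Lipschitz feedback}

In this section, we find all $(\alpha,\beta)$ for which a Lipschitz feedback can stabilize a smooth system exponentially. We need two lemmas. The first gives a polynomial that the drift barely contracts, up to an error of arbitrarily high order.

\begin{lemma}\label{leP}
Let $f\in C^\infty$, and suppose that $Df(0)$ is not Hurwitz. For every integer $N\ge1$ and every $\varepsilon>0$, there is a polynomial map $P:\R^n\to\C^d$ with $P(0)=0$, $DP(0)\ne0$, and
\begin{equation}\label{Pdrift}
f\cdot\nabla|P|^2\ge-2\varepsilon|P|^2-C|P|\,|y|^{N+1},\qquad |y|\le1.
\end{equation}
\end{lemma}

\begin{proof}
Consider the complex polynomials of degree at most $N$ without constant term. Let $\mathcal Dp$ be the Taylor polynomial of order $N$ of $f\cdot\nabla p$. Taking linear parts is a surjection which intertwines $\mathcal D$ with the transpose of $Df(0)$. Hence it maps generalized eigenspaces onto generalized eigenspaces.

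Let $\lambda_0$ be an eigenvalue of $Df(0)$ with $\mathrm{Re}\,\lambda_0\ge0$. Let $P_1,\dots,P_d$ be a Jordan basis of the corresponding generalized eigenspace of $\mathcal D$, scaled so that the off-diagonal entries are $0$ or $\varepsilon$. Then $P=(P_1,\dots,P_d)$ satisfies $DP(0)\neq0$ and
\[
DP\,f=\Lambda P+O(|y|^{N+1}),\qquad \mathrm{Re}\langle v,\Lambda v\rangle\ge-\varepsilon|v|^2 .
\]
This gives \eqref{Pdrift}.
\end{proof}

It remains to rule out that solutions stay so close to $\{P=0\}$ that the error term in \eqref{Pdrift} dominates. The second lemma does this by showing that subcritical noise cannot flatten a small simplex quickly. It uses neither differentiability of $g_k$ nor invertibility of the jump maps.

\begin{lemma}\label{leS}
Let $Z$ be subcritical, $f\in C^\infty$, and let Assumption \ref{assg} hold. For each $K>0$ there is a constant $C_0$ with the following property. Let $x\in\R^n$, $0<\eta\le1/4$ and $T\ge1$. Let $y^0,y^1,\dots,y^n$ be the solutions, driven by the same noise, that start from $x,x+\eta e_1,\dots,x+\eta e_n$. Let $X(t)$ be the matrix with columns $(y^i(t)-y^0(t))/\eta$. Then
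\[
\PP\Bigl(\max_i\sup_{t\le T}|y^i(t)|\le K,\quad s_{\min}(X(T))<\tfrac12\eta^{1/4}\bigl(1+|X(T)|^2\bigr)\Bigr)\le\frac{C_0T}{\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
Put $c=1/(n+1)$ and
\[
Q(X)=(n+1)\log(1+|X|^2)-\log\bigl((\det X)^2+\eta\bigr).
\]
Since $(\det X)^2+\eta\le(1+|X|^2)^n$, we have $Q(X)\ge\log(1+|X|^2)\ge0$. Define
\[
\vartheta=\inf\{t:Q(X(t))\ge c\log(1/\eta)\},\qquad \sigma=\inf\{t:\max_i|y^i(t)|>K\}.
\]
We have $dX=F\,dt+\sum_k\Gamma_k\,dZ_k$, with $|F|\le L_f|X|$ and $|\Gamma_k(t)|\le L_g|X(t-)|$. Before $\vartheta\wedge\sigma$,
\[
F=Df(y^0)X+E,\qquad |E|\le C\eta|X|^2,\qquad |X|^{n+1}\le\eta^{-1/2}.
\]

We first bound the contribution of the drift to the generator of $Q$. The derivative of $\det X$ in the direction $F$ is
\[
\mathrm{tr}Df(y^0)\,\det X+O(\eta|X|^{n+1})=\mathrm{tr}Df(y^0)\,\det X+O(\eta^{1/2}).
\]
As $2\eta^{1/2}|\det X|\le(\det X)^2+\eta$, the derivative of $\log((\det X)^2+\eta)$ in this direction is bounded independently of $\eta$. That of $\log(1+|X|^2)$ is at most $2L_f$.

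Next we bound the contribution of the noise. The function $z\mapsto\det(X+z\Gamma_k)^2+\eta$ is a positive polynomial. By \eqref{poly}, the second term of $Q$ therefore contributes at most $0$. For the first term, a positive quadratic factors over $\C$, so
\[
\frac{1+|X+z\Gamma_k|^2}{1+|X|^2}=|1+wz|^2\quad\text{for some $w\in\C$ with }|w|\le L_g .
\]
Its contribution is $2(n+1)J(w)\le C$.

It\^o's formula now yields $\E\,Q(X(T\wedge\vartheta\wedge\sigma))\le CT$, with $C$ independent of $x,\eta,T$. By Markov's inequality,
\[
\PP(\vartheta\le T\le\sigma)\le C_0T/\log(1/\eta).
\]
On $\{\vartheta>T\}$, the matrix $X=X(T)$ satisfies
\[
(\det X)^2\ge\eta^c(1+|X|^2)^{n+1}-\eta\ge\tfrac12\eta^{1/2}(1+|X|^2)^{n+1}.
\]
The lemma follows because $s_{\min}(X)\ge|\det X|/|X|^{n-1}$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th3}
Let Assumption \ref{assf} hold.

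(i) If $Z$ is not subcritical, there is $w\in\R$ such that $dy=f(y)dt+wy(t-)dZ_1$ is almost surely exponentially stable.

(ii) Suppose that $Z$ is subcritical, $f\in C^\infty$, and $Df(0)$ is not Hurwitz. Then, for every $m$ and every feedback satisfying Assumption \ref{assg},
\[
\PP(\lambda(y)<0)=0\quad\text{for Lebesgue-almost every }y_0\in\R^n .
\]

Consequently, if $f\in C^\infty$ and $Df(0)$ is not Hurwitz, then some feedback satisfying Assumption \ref{assg} makes \eqref{model} almost surely exponentially stable if and only if
\[
\alpha>1,\qquad\text{or}\qquad\alpha<1\ \text{ and }\ |\beta|\tan^2\frac{\pi\alpha}{2}>1 .
\]
\end{theorem}

\begin{proof}
(i) By Lemma \ref{leJ} and scaling, there is a real $w$ with $J(w)<-L_f$. Let $\mathcal E$ be the stochastic exponential of $wZ_1$. Almost surely it never vanishes, and $\log|\mathcal E(t)|$ is a L\'evy process with mean $J(w)t$. The process $v=y/\mathcal E$ solves $\dot v=f(\mathcal Ev)/\mathcal E$. Hence
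\begin{equation}\label{lin}
|y(t)|\le|y_0|e^{L_ft}|\mathcal E(t)| .
\end{equation}
The strong law of large numbers gives $\lambda(y)\le L_f+J(w)<0$.

(ii) Let $y^x$ be a jointly measurable version of the solution starting from $x$. Let $\mu$ be the product of Lebesgue measure and $\PP$. It suffices to prove, for all $K,\gamma>0$, that
\[
S=\{(x,\omega):|y^x(t,\omega)|\le Ke^{-\gamma t}\text{ for all }t\ge0\}
\]
is $\mu$-null. Note that $|x|\le K$ on $S$, so $\mu(S)<\infty$.

Fix $a,\varepsilon>0$ and an integer $N\ge2$, and take $P$ from Lemma \ref{leP}. For large $T$ put $\eta=e^{-aT}$ and
\[
S_\eta=\{(x,\omega)\in S:(x+\eta e_i,\omega)\in S,\ i=1,\dots,n\}.
\]
Translations are continuous in $L^1(\mu)$, so $\mu(S_\eta)\to\mu(S)$ as $T\to\infty$. We estimate the probability of the $x$-section of $S_\eta$, uniformly in $x$. Constants other than $C_0$ may now depend on $a,\varepsilon,N$, but not on $x$ or $T$.

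\textbf{Step 1: some vertex of the simplex is far from $\{P=0\}$.}
Let $P_*$ be the real or imaginary part of a component of $P$, chosen so that $\nabla P_*(0)\ne0$. Suppose that $(x,\omega)\in S_\eta$ and that the event of Lemma \ref{leS} does not occur. At time $T$ all the points $y^i$ are within $Ke^{-\gamma T}$ of the origin, and
\[
\bigl(P_*(y^i)-P_*(y^0)\bigr)_{i=1}^n=\eta X^\top\nabla P_*(y^0)+O(\eta^2|X|^2).
\]
For large $T$, the norm of this vector is at least
\[
(C^{-1}\eta^{5/4}-C\eta^2)(1+|X|^2)\ge2\sqrt n\,\eta^2 .
\]
Hence $|P(y^i(T))|\ge\eta^2$ for some $i\in\{0,\dots,n\}$. The excluded event has probability at most $C_0/a$.

\textbf{Step 2: such a vertex rarely converges at rate $\gamma$.}
Let $y$ be any solution, and let
\[
B_T=\{|P(y(T))|\ge\eta^2,\quad |y(t)|\le Ke^{-\gamma t}\text{ for }T\le t\le NT\}.
\]
Put $\theta=e^{-2\gamma NT}$ and
\[
U=\log(1+|P|^2)-\log(\theta+|P|^2)\ge0 .
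\]
We bound $\LL U$ on the ball $|y|\le Ke^{-\gamma T}$. The function $U$ is decreasing in $|P|^2$, with derivative at most $(\theta+|P|^2)^{-1}$ in modulus. Thus \eqref{Pdrift} gives
\[
f\cdot\nabla U\le2\varepsilon+C\theta^{-1/2}|y|^{N+1}\le2\varepsilon+Ce^{-\gamma T}.
\]
By \eqref{poly} and scaling,
\[
\A[U(y+zg_k(y))]\le\A\bigl[\log(1+|P(y+zg_k(y))|^2)\bigr]\le C|g_k(y)|^\alpha\le Ce^{-\alpha\gamma T}.
\]
Therefore $\LL U\le3\varepsilon$ on this ball when $T$ is large.

If $|P(y(T))|\ge\eta^2$, then $U(y(T))\le4aT+\log2$. On $B_T$ we have $|P(y(NT))|^2\le C\theta$, and so $U(y(NT))\ge2\gamma NT-C$. Apply It\^o's formula from time $T$ until time $NT$ or the exit from the ball, whichever comes first. Markov's inequality then gives
\[
\PP(B_T)\le\frac{4aT+\log2+3\varepsilon NT}{2\gamma NT-C}.
\]

Combining the two steps, integrating over $|x|\le K$, and letting $T\to\infty$, we obtain
\[
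\mu(S)\le(2K)^n\Bigl(\frac{C_0}{a}+\frac{n+1}{2\gamma}\Bigl(\frac{4a}{N}+3\varepsilon\Bigr)\Bigr).
\]
The constant $C_0$ does not depend on $a,\varepsilon,N$. Letting $\varepsilon\to0$, then $N\to\infty$, and then $a\to\infty$ gives $\mu(S)=0$.
\end{proof}

\begin{remark}
In case (i), $\sup_te^{L_ft}|\mathcal E(t)|<\infty$ a.s. By \eqref{lin}, the origin is then also exponentially stabilizable in probability. From now on we therefore consider only subcritical noise.
\end{remark}

\section{Escape of solutions to system (\ref{model}) under arbitrary feedback}

In this section, $Z$ is subcritical and the feedback is only assumed to be admissible. We construct one Lyapunov function that works for all feedbacks at once. The first step is a local version of \eqref{poly}. It must have no error term, because any error could be multiplied by an arbitrarily large noise intensity.

\begin{lemma}\label{leH}
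Let $R,K>0$ and $K'=K+1+\log K$. There is $r_0\in(0,R)$ with the following property. Let $\psi$ be holomorphic in the complex disc $|z|<R$, with $|\psi|\le K$ and $\psi(0)\ne0$. Let $h$ be a real $C^2$ function on $(-R,R)$ with $|h|,|h'|,|h''|\le K$. Then $D=K'-\log|\psi e^h|$ is positive on $(-R,R)$, and
\[
\A[D\one_{[-r,r]}]\le0,\qquad 0<r\le r_0 .
\]
\end{lemma}

\begin{proof}
Write $\nu_r=\nu(|z|>r)$ and $I_r(u)=\mathrm{p.v.}\int_{|z|\le r}(u(z)-u(0))\nu(dz)$. Then
\begin{equation}\label{split}
\A[u\one_{[-r,r]}]=I_r(u)-\nu_ru(0).
\end{equation}
Since $\alpha\le1$, and $\nu$ is symmetric when $\alpha=1$, every $u\in C^2[-r,r]$ satisfies
\begin{equation}\label{taylor}
|I_r(u)|\le C\nu_r\sup_{[-r,r]}\bigl(r|u'|+r^2|u''|\bigr).
\end{equation}
We have $D=-\log|\psi/K|+(K+1-h)$. The second summand is at least $1$, so by \eqref{split} and \eqref{taylor} it satisfies the required inequality for small $r$. After rescaling, it remains to treat $-\log|\psi|$ when $R=K=1$.

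Let $q\ge4$ be a constant chosen below, and assume $qr\le1/2$. Dividing $\psi$ by the Blaschke factors of its finitely many zeros $\zeta$ with $|\zeta|\le qr$, we obtain
\[
-\log|\psi|=D_0+\sum_\zeta D_\zeta,\qquad D_\zeta(z)=\log\Bigl|\frac{1-\bar\zeta z}{z-\zeta}\Bigr| .
\]
The function $D_0$ is nonnegative by the maximum principle, and it is harmonic in $|z|<qr$. Harnack's inequality and interior derivative estimates give $r|D_0'|+r^2|D_0''|\le CD_0(0)/q$ on $[-r,r]$. By \eqref{split} and \eqref{taylor}, we can fix $q$, depending only on $\alpha$, so that $\A[D_0\one_{[-r,r]}]\le0$.

For each zero $\zeta$,
\[
D_\zeta(0)=\log\frac1{|\zeta|},\qquad D_\zeta(z)-D_\zeta(0)=\log|1-\bar\zeta z|-\log|1-z/\zeta| .
\]
By \eqref{taylor}, $I_r(\log|1-\bar\zeta z|)\le C\nu_r$. For $|z|>r$ we have $|1-z/\zeta|\le(1+q)|z|/|\zeta|$. Since $J(-1/\zeta)\ge0$, it follows that
\[
-I_r(\log|1-z/\zeta|)\le\int_{|z|>r}\log|1-z/\zeta|\,\nu(dz)\le\nu_r\Bigl(\log\frac{(1+q)r}{|\zeta|}+\frac1\alpha\Bigr).
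\]
The terms containing $\log|\zeta|$ cancel in \eqref{split}, and we get
\[
\A[D_\zeta\one_{[-r,r]}]\le\nu_r\bigl(C+\alpha^{-1}+\log((1+q)r)\bigr).
\]
This is negative for small $r$, uniformly in $\zeta$. Summing over the zeros completes the proof.
\end{proof}

\begin{lemma}\label{leF}
Let $\Phi$ be a nonzero real germ at $0\in\R^n$ in a quasianalytic class $C^M$. There are $R,K>0$ such that, for every $|y|\le R$ and every unit vector $e$,
\[
\Phi(y+ze)=\psi(z)\exp h(z),\qquad -R<z<R .
\]
Here $\psi$ is holomorphic and bounded by $K$ in the disc $|z|<R$, and $h$ is real and smooth with $|h|,|h'|,|h''|\le K$.
\end{lemma}

\begin{proof}
If $\Phi$ is analytic, take $h=0$ and use a holomorphic extension of $\Phi$.

In general, let $p=(y,e)$, $F(p,z)=\Phi(y+ze)$ and $a_j(p)=\partial_z^jF(p,0)$. By compactness of the sphere, it suffices to consider $p$ near a fixed $p_0=(0,e_0)$. The ring of formal power series is Noetherian. Hence there is $N$ such that the Taylor series at $p_0$ of every $a_j$ lies in the ideal generated by those of $a_0,\dots,a_N$.

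Apply Lemma \ref{leBM} to $a_0,\dots,a_N$, and take coordinates $w$ centred at a point of $\pi^{-1}(p_0)$. The Taylor series of every $a_j\circ\pi$ is divisible by $w^\kappa$. So is the Taylor series of $F(\pi(w),z)$ at $(0,0)$. For $k<\kappa_i$, the restriction of $\partial_{w_i}^kF(\pi(w),z)$ to $\{w_i=0\}$ therefore has zero Taylor series. By quasianalyticity it vanishes near the origin. Taylor's formula then gives
\[
F(\pi(w),z)=w^\kappa F_1(w,z)
\]
with $F_1$ smooth. Since $w^\kappa$ belongs to the ideal $(a_0\circ\pi,\dots,a_N\circ\pi)$, we have $\partial_z^jF_1(0,0)\ne0$ for some $j\le N$.

Now apply Lemma \ref{leMal} to $F_1$. Let $\exp h$ be the modulus of the nonvanishing factor, and let $\psi$ be $\pm w^\kappa$ times the polynomial factor. This is the required representation, with uniform constants for small $w$. As $\pi$ is proper and onto, the images of finitely many such neighbourhoods cover a neighbourhood of $p_0$.
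\end{proof}

Suppose now that $B=Df(0)$ is not Hurwitz. Write $\R^n=E_s\oplus E_u$ and $y=(s,u)$, where $E_s$ and $E_u$ correspond to the eigenvalues with negative and nonnegative real parts. Let $\Pi_s,\Pi_u$ be the projections, and let $b\ge0$ be the smallest real part of an eigenvalue of $B|_{E_u}$. The local stable manifold is a graph
\[
W=\{u=H(s)\},\qquad H(0)=0,\quad DH(0)=0,
\]
and $f$ is tangent to it. It has positive codimension. If $E_s=\{0\}$, then $W=\{0\}$.

\begin{lemma}\label{leW}
Let $f$ be of class $C^M$ near $0$. For each $\varepsilon>0$ there is a Euclidean norm $|\cdot|_*$ on $E_u$ such that, near $0$, the function $\Phi(y)=|u-H(s)|_*^2$ is of class $C^M$ and satisfies
\begin{equation}\label{Phidrift}
f\cdot\nabla\Phi\ge2(b-\varepsilon)\Phi .
\end{equation}
\end{lemma}

\begin{proof}
We first show that $H\in C^M$, by the majorant method used for inverse functions in \cite[Theorem 4.10]{BM}. Let $\tilde f(y)=f(y)-By$. In the Lyapunov--Perron construction, $H(s)=\Pi_uY_s(0)$, where
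\[
Y_s(t)=e^{tB}s+\int_0^te^{(t-r)B}\Pi_s\tilde f(Y_s(r))\,dr-\int_t^\infty e^{(t-r)B}\Pi_u\tilde f(Y_s(r))\,dr .
\]
This equation is solved in a small ball for the norm $\sup_{t\ge0}e^{\gamma t}|Y(t)|$, with $\gamma>0$ small. On that ball the map $Y\mapsto\tilde f\circ Y$ is smooth, and its $j$th derivative has norm at most $\sup\|D^j\tilde f\|$. The right-hand side is a $\frac12$-contraction in $Y$, so $s\mapsto Y_s$ is smooth.

Put $v_k=\|D_s^kY_s\|/k!$. The Fa\`a di Bruno formula gives a constant $A$, uniform for small $s$, such that
\[
v_1\le A,\qquad v_k\le\sum_{j=2}^kA^jM_j\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}v_{k_1}\cdots v_{k_j}\quad(k\ge2).
\]
The sequence $(M_{i+1})_{i\ge0}$ is logarithmically convex and starts at $1$, so $M_{i+1}M_{l+1}\le M_{i+l+1}$. Hence $M_jM_{k_1}\cdots M_{k_j}\le M_k$. By induction $v_k\le c_kM_k$, where $c(x)=\sum_{k\ge1}c_kx^k$ solves
\[
c=Ax+\sum_{j\ge2}A^jc^j .
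\]
This series converges near $0$ by the analytic implicit function theorem. Thus $H\in C^M$.

Let $\xi=u-H(s)$. The map $D\xi\,f$ vanishes on $W$, and its derivative in $u$ at the origin is $B|_{E_u}$. Therefore $D\xi\,f=(B|_{E_u}+O(|y|))\xi$. Choosing the inner product so that $\langle\xi,B\xi\rangle_*\ge(b-\varepsilon/2)|\xi|_*^2$ gives \eqref{Phidrift}.
\end{proof}

We now turn to the main result of this section.

\begin{theorem}\label{th4}
Let Assumption \ref{assf} hold and let $Z$ be subcritical. Suppose that $f$ is analytic near $0$, or more generally belongs there to a quasianalytic class $C^M$, and that $Df(0)$ is not Hurwitz.

(i) There is $\rho>0$ such that, for every $y_0\notin W$ with $|y_0|<\rho$ and every admissible feedback,
\[
\PP(\tau_\rho=\infty,\ \lambda(y)<0)=0 .
\]
In particular, the origin is not exponentially stabilizable in probability.

(ii) Suppose also that $Df(0)$ is hyperbolic, so that $b>0$. For each $b'\in(0,b)$ there are $\rho,C>0$ such that, for every $y_0\notin W$ with $|y_0|<\rho$ and every admissible feedback,
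\[
\E\,\tau_\rho\le\frac1{b'}\log\frac{C}{\mathrm{dist}(y_0,W)} .
\]
In particular, the origin is not stabilizable in probability.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Take $\Phi$ from Lemma \ref{leW}, then $R,K$ from Lemma \ref{leF}, and then $K',r_0$ from Lemma \ref{leH}. Choose $\rho=\rho_\varepsilon\le r_0/3$ so that \eqref{Phidrift} holds for $|y|\le\rho$. Define
\[
D=K'-\log\Phi,\qquad V(y)=D(y)\one_{\{|y|\le2\rho\}}\in[0,\infty].
\]
Let $|y|\le\rho$, $y\notin W$ and $|e|=1$. Then
\[
V(y+ze)\le D(y+ze)\one_{\{|z|\le3\rho\}},
\]
with equality for $|z|\le\rho$. Lemmas \ref{leH} and \ref{leF} give $\A[V(y+ze)]\le0$. By scaling, the same holds with any vector in place of $e$. Thus, whatever the feedback,
\begin{equation}\label{LV}
\LL V\le-2(b-\varepsilon)\qquad\text{when }|y(t-)|\le\rho,\ y(t-)\notin W .
\end{equation}

Since $V$ is singular, we localize. For $N>V(y_0)$ let
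\[
\sigma_N=\tau_\rho\wedge\inf\{t:V(y(t))\ge N\},\qquad V_N=V\wedge(N+1).
\]
For $0<t\le\sigma_N$, the point $y(t-)$ lies in the compact set $\Sigma=\{|y|\le\rho,\ D\le N\}$. Near $\Sigma$, the function $V_N$ is smooth and equals $V$. Since $V_N\le V$ everywhere, \eqref{LV} holds for $V_N$ on $\Sigma$.

Write $V_N$ as a smooth compactly supported function plus a bounded Borel function vanishing near $\Sigma$. Apply It\^o's formula to the first part. Up to time $\sigma_N$ the second part can change only by a jump at $\sigma_N$, so the compensation formula applies to it. Adding the two identities gives
\begin{equation}\label{dynkin}
\E\,V_N(y(t\wedge\sigma_N))+2(b-\varepsilon)\E(t\wedge\sigma_N)\le V(y_0).
\end{equation}
In particular,
\[
N\,\PP(\sigma_N\le t,\ \sigma_N<\tau_\rho)\le V(y_0)+2\varepsilon t .
\]
Hence, almost surely, $t\wedge\sigma_N=t\wedge\tau_\rho$ for large $N$, and $y$ avoids $W$ before $\tau_\rho$. Fatou's lemma in \eqref{dynkin} yields
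\begin{equation}\label{key}
\E\bigl[V(y(t))\one_{\{t<\tau_\rho\}}\bigr]+2(b-\varepsilon)\E(t\wedge\tau_\rho)\le V(y_0).
\end{equation}

To prove (ii), take $\varepsilon=b-b'$ and let $t\to\infty$ in \eqref{key}. The bound follows because $\mathrm{dist}(y_0,W)^2\le C\Phi(y_0)$.

To prove (i), take $\rho=\rho_1$. On $\{\tau_{\rho_1}=\infty\}$ the solution almost surely never meets $W$. Fix $\gamma,\varepsilon>0$, let $V$ correspond to $\varepsilon$, and put
\[
\Omega_T=\{\tau_{\rho_1}=\infty,\ \lambda(y)<-\gamma,\ |y(t)|<\rho_\varepsilon\text{ for all }t\ge T\}.
\]
Apply \eqref{key} from time $T$, conditionally on $\mathcal F_T$. On $\{|y(T)|<\rho_\varepsilon,\ y(T)\notin W\}$ it gives
\[
\E\bigl[V(y(t))\one_{\Omega_T}\mid\mathcal F_T\bigr]\le V(y(T))+2\varepsilon(t-T),\qquad t\ge T.
\]
Since $\Phi\le C|y|^2$, we have $\liminf_{t\to\infty}V(y(t))/t\ge2\gamma$ on $\Omega_T$. Dividing by $t$ and using Fatou's lemma, we obtain $\PP(\Omega_T)\le\varepsilon/\gamma$. The events $\Omega_T$ increase to $\{\tau_{\rho_1}=\infty,\ \lambda(y)<-\gamma\}$. Letting $T\to\infty$, then $\varepsilon\to0$, and then $\gamma\to0$ completes the proof.
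\end{proof}

\begin{remark}
If $\dim E_u=1$ and $b>0$, the exit time without noise is asymptotic to $b^{-1}\log(1/\mathrm{dist}(y_0,W))$ as $y_0\to0$. So $b'$ cannot be taken larger than $b$ in part (ii).
\end{remark}

\begin{remark}
Both theorems apply to the damped inverted pendulum $\dot y_1=y_2$, $\dot y_2=\sin y_1-cy_2$ with $c>0$. Symmetric stable noise, allowed to act on both coordinates, can stabilize its upright position in probability if and only if $\alpha>1$.
\end{remark}

\section{An example of a stabilizable smooth saddle}

In this section, we show that Theorem \ref{th3}(ii) fails for general admissible feedback, and that Theorem \ref{th4} fails without quasianalyticity. The stable manifold in the example contains straight segments at a sequence of small scales. Whenever the state passes very close to the line through one of them, a short burst of noise moves it next to that segment.

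\begin{theorem}\label{th5}
Let $Z$ be subcritical, and let $C^M$ be a Denjoy--Carleman class that is not quasianalytic. There is a globally Lipschitz vector field $f\in C^M(\R^2)$ with $f(0)=0$ and $Df(0)=\mathrm{diag}(-1,1)$, and there are admissible feedbacks with $m=1$, such that
\begin{equation}\label{goal}
\lim_{y_0\to0}\PP(\tau_\rho=\infty,\ \lambda(y)\le-1)=1\qquad\text{for every }\rho>0 .
\end{equation}
If $f$ is only required to be $C^\infty$, one can also arrange that $\sup_t|G(t)|$ is bounded by a deterministic constant which tends to $0$ with $y_0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the vector field.} For $j\ge1$ put
\[
\ell_j=e^{-j^3},\qquad a_j=e^{-j-3}\ell_j,\qquad b_j=e^{j+1}\ell_j .
\]
Choose smooth functions $0\le\chi_j\le1$ that equal $1$ on $I_j=\{e^{-j-1}\ell_j\le|s|\le b_j\}$ and are supported in $\{e^{-j-2}\ell_j<|s|<e^{j+2}\ell_j\}$. These supports are disjoint.

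We can arrange that $|\chi_j^{(k)}|\le A_jk!M_k$ for all $k$. Indeed, let $(r_k)_{k\ge0}$ be positive, nonincreasing and summable. By \cite[Theorem 1.3.5]{Hor}, there is a smooth probability density supported in $[0,\sum r_k]$ whose $k$th derivative is bounded by $2^k/(r_0\cdots r_k)$. Take $r_0=\delta$ and $r_k=\min\{\delta,2M_{k-1}/(kM_k)\}$. As the class is not quasianalytic, $\sum r_k\to0$ when $\delta\to0$. The derivative bound is at most $A(\delta)k!M_k$. Convolving an indicator function with this density gives $\chi_j$.

Choose $0<h_j\le a_j$ with $h_{j+1}\le h_j/4$ and $\sum_jA_jh_j<\infty$. Define
\[
H=\sum_{j\ge1}(-1)^jh_j\chi_j,\qquad f(s,u)=\bigl(-s,\ u-H(s)-sH'(s)\bigr).
\]
The function $H$ is of class $C^M$, compactly supported and flat at $0$, and $|H(s)|\le|s|$. Hence $f$ has the stated properties. Without noise, $s$ and $\xi=u-H(s)$ satisfy
\[
\dot s=-s,\qquad\dot\xi=\xi .
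\]

\textbf{Step 2: the feedback.} Set
\[
\eta_j=\frac{h_{j+2}a_{j+2}}{3b_j},\qquad c_j=\sup_{|s|\le b_j}|H(s)+sH'(s)|,\qquad
\delta_j=\min\Bigl\{e^{-2j-4},\frac{\eta_j}{4(2h_j+c_j)}\Bigr\}.
\]
Call a state \emph{$j$-ready} if
\[
0<(-1)^j\xi\le h_j/2\qquad\text{and}\qquad|s\xi|\le a_jh_j/2 .
\]
From such a state, let the system run without noise. The product $s\xi$ is conserved. So from the moment when $|\xi|=h_j/2$, we have $|s|\le a_j$ and therefore $|H(s)|\le h_j/4$. Between that moment and the moment when $|\xi|=2h_j$, there is a first time $t_j$ at which
\[
(-1)^ju=h_j+\eta_j .
\]
On $(t_j,t_j+\delta_j]$ apply the noise $G=(\ell_j\delta_j^{-1/\alpha},0)^\top$.

Let $\widehat Z(r)=\delta_j^{-1/\alpha}(Z_1(t_j+\delta_jr)-Z_1(t_j))$. This is a copy of $Z$ independent of $\mathcal F_{t_j}$. Call the burst successful if
\[
\sup_{r\le1}|\widehat Z(r)|\le e^j\qquad\text{and}\qquad|\widehat Z(1)|\ge e^{-j}.
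\]
The supremum has tail $O(x^{-\alpha})$, and $Z(1)$ has a bounded density. Hence the burst fails with conditional probability at most $Ce^{-\alpha j}$. After a failure, the noise is switched off for ever.

\textbf{Step 3: a successful burst ends in a $(j+2)$-ready state.} During the burst,
\[
s(t)=s(t_j)+\ell_j\widehat Z\Bigl(\frac{t-t_j}{\delta_j}\Bigr)-\int_{t_j}^ts(r)\,dr .
\]
On success, $|s|\le(a_j+e^j\ell_j)/(1-\delta_j)\le b_j$ throughout, and
\[
|s(t_j+\delta_j)|\ge e^{-j}\ell_j-a_j-\delta_jb_j\ge e^{-j-1}\ell_j .
\]
Thus $s$ ends in $I_j$, where $H=(-1)^jh_j$. Since $|\dot u|\le|u|+c_j$, the coordinate $u$ changes by at most $(2h_j+c_j)(e^{\delta_j}-1)\le\eta_j/2$. At the end of the burst, therefore,
\begin{equation}\label{after}
\eta_j/2\le(-1)^j\xi\le3\eta_j/2,\qquad|s|\le b_j .
\end{equation}
By the choice of $\eta_j$, this state is $(j+2)$-ready. We then repeat Step 2 with $j+2$ in place of $j$.

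\textbf{Step 4: convergence.} By \eqref{after} and $\dot\xi=\xi$,
\[
0\le t_{j+2}-t_j-\delta_j-\log(b_j/a_{j+2})\le\log12,
\]
and $\log(b_j/a_{j+2})=(j+2)^3-j^3+2j+6$. So the bursts do not accumulate, and $G$ is admissible. If all bursts succeed, then $t_j=j^3+O(j^2)$, and
\[
|y(t)|\le3b_j=\exp(-j^3+O(j)),\qquad t_j\le t\le t_{j+2}.
\]
Hence $\lambda(y)\le-1$ on this event.

If $\xi(y_0)=0$, take $G=0$; then $|y(t)|\le2|y_0|e^{-t}$. Take $G=0$ also if $y_0$ is not $j$-ready for any $j$. Otherwise start with the largest index $j_0$ for which $y_0$ is $j_0$-ready. For each $j$, every sufficiently small $y_0$ with $\xi(y_0)\neq0$ is $j$-ready or $(j+1)$-ready. Thus $j_0\to\infty$ as $y_0\to0$. Before $t_{j_0}$ we have $|y|\le2|y_0|+2h_{j_0}$. All bursts succeed with probability at least $1-C\sum_{j\ge j_0}e^{-\alpha j}$. This proves \eqref{goal}.

For the last assertion, choose instead cutoffs with $|s^k\chi_j^{(k)}(s)|\le C_k$ uniformly in $j$, and take $h_j=a_j\exp(-j^{7/2})$. Then $H$ is smooth and flat at $0$, and $c_j\le Ch_j$. Hence $\delta_j\ge\exp(-Cj^{5/2})$, and the intensity of the $j$th burst satisfies
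\[
\ell_j\delta_j^{-1/\alpha}\le\exp(-j^3+Cj^{5/2})\to0 .
\]
Since $j_0\to\infty$ as $y_0\to0$, the assertion follows.
\end{proof}

Theorems \ref{th4} and \ref{th5} combine into the following characterization.

\begin{theorem}
Let $Z$ be subcritical and let $C^M$ be a Denjoy--Carleman class. The following are equivalent.

(i) $C^M$ is quasianalytic.

(ii) For every $n$ and every $f\in C^M(\R^n)$ satisfying Assumption \ref{assf}, with $Df(0)$ hyperbolic and not Hurwitz, the origin is not stabilizable in probability.
\end{theorem}

\begin{remark}
Two questions are not settled here. Theorem \ref{th3}(ii) uses derivatives of $f$ of all orders at the origin, and we do not know whether finite smoothness suffices. For a non-hyperbolic equilibrium, Theorem \ref{th4} excludes exponential stabilization, but not stabilization at a slower rate.
\end{remark}

\end{document}
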